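# Error Exponents in Distributed Tuplewise Estimation and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a two-sample $U$-statistic is computed on a cluster, each worker only sees the pairs in its own share of the data. A simple remedy is to repartition the data at random $T$ times. The excess variance then decays like $1/T$ and never vanishes. We ask what repartitioning does to the probability of a large error, and we compute its exponential rate for every bounded kernel. With a single partition over many workers, this rate is the convex envelope of the rate of the complete $U$-statistic, and can be smaller by an arbitrarily large factor. At almost every error level, a finite number of repartitions restores the complete rate *exactly*. This number does not grow with the size of the dataset or of the cluster, and the constant in our threshold is optimal among all data-independent schemes. In contrast, a scheme of minimal variance may bring no improvement at all. We also prove finite-sample bounds that apply to empirical risk minimization, and we determine the exact number of repartitions needed in an AUC estimation problem.

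## 1 Introduction

Many criteria used in ranking and similarity learning are averages over pairs of observations, known as $U$-statistics. They are hard to evaluate on a cluster, because most pairs are split between two machines. Averaging the statistics computed locally avoids moving any data, and the central limit behavior of this estimate is well understood [5, 13]. Vogel, Bellet, Clémençon, Jelassi and Papa [18] proposed to improve it by alternating local computations with random repartitions. For samples of sizes $n$ and $m$, $N$ workers and $T$ steps, they showed that the excess variance is proportional to $(N-1)/(nmT)$.

The variance describes typical errors. When a statistic is used to certify a system or to choose between models, the relevant quantity is the probability that it crosses a fixed level. This leads to a question that does not seem to have been considered: *can a bounded number of repartitions make large errors as rare as they are for the complete $U$-statistic?*

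We show that the answer is yes on the exponential scale, even though a vanishing fraction of the pairs is ever evaluated. Our contributions are as follows.

- We obtain a formula for the error exponent of the estimator of [18], for every $T$.
- We show that this exponent equals that of the complete statistic once $T$ passes an explicit threshold. No data-independent scheme can improve the constant in the threshold.
- We show that the variance does not predict this behavior. In an AUC problem with log-odds $L$, repartitioning both samples succeeds with $\lceil L\rceil$ steps. Repartitioning only one sample gives the same variance but needs at least $L^2/4$ steps. Cyclic shifts give a smaller variance and fail for any $T=o(N)$.
- We prove a finite-sample exponential inequality with asymptotically optimal range, and use it to transfer tail bounds over classes of kernels.

Section 2 recalls the setting and related work. Section 3 studies estimation, and Section 4 turns to finite samples and learning. Section 5 solves the AUC example of [18], and Section 6 lists open questions. All proofs are in the supplementary material.

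## 2 Background

### 2.1 Repartitioned $U$-Statistics

Let $X_1,\dots,X_n$ and $Z_1,\dots,Z_m$ be independent i.i.d. samples with laws $F$ and $G$, and let $h$ be a bounded measurable kernel. The complete estimate of $U(h)=\mathbb E[h(X_1,Z_1)]$ is $U_{\mathbf n}(h)=\frac1{nm}\sum_{k,l}h(X_k,Z_l)$. We assume that $n_0=n/N$ and $m_0=m/N$ are integers.

**Definition 1 (Repartitioning scheme).** A scheme with $T$ steps specifies, for each $t\le T$, a partition $(A^t_i)_{i\le N}$ of $\{1,\dots,n\}$ into sets of size $n_0$ and a partition $(B^t_i)_{i\le N}$ of $\{1,\dots,m\}$ into sets of size $m_0$. It may be random, but is independent of the data. Its estimate is
$$\widehat U(h)=\frac1{TN}\sum_{t=1}^T\sum_{i=1}^N\frac1{n_0m_0}\sum_{k\in A_i^t,\ l\in B_i^t}h(X_k,Z_l)=:\sum_{k,l}w_{kl}\,h(X_k,Z_l).$$

The weights are nonnegative, with row sums $1/n$ and column sums $1/m$. The scheme *prop-SWOR* of [18] draws all the partitions independently and uniformly. If $\sigma_0^2$ is the variance of the pairwise term in Hoeffding's decomposition of $h$, it satisfies
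$$\operatorname{Var}(\widehat U(h))=\operatorname{Var}(U_{\mathbf n}(h))+\frac{(N-1)\sigma_0^2}{nmT}.\tag{1}$$

We measure the interaction between the two arguments of the kernel by
$$\omega=\omega(h)=\sup_{x,x',z,z'}\{h(x,z)-h(x',z)-h(x,z')+h(x',z')\}.$$
Thus $\omega\le2$ if $h$ takes values in $[0,1]$, and $\omega=1$ for the AUC kernel $\mathbb I\{z<x\}$. We assume $\omega>0$, since otherwise $\widehat U=U_{\mathbf n}$.

### 2.2 Error Exponents

In asymptotic statements, $n,m\to\infty$ with $n/m\to\alpha^2\in(0,\infty)$ and $N=o(n)$. The number $T$ is fixed unless stated otherwise.

**Definition 2 (Error exponent).** We denote by $\underline E(u)$ and $\overline E(u)$ the lower and upper limits of
$$-\frac1{\sqrt{nm}}\log\mathbb P\big(\widehat U(h)>u\big),$$
and by $E(u)$ their common value when they agree.

Lower tails are covered by changing $h$ into $-h$. For pairs of measures $P=(\mu,\nu)$ and $P'=(\mu',\nu')$, write
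$$h(P)=\iint h\,d\mu\,d\nu,\qquad D(P|P')=\alpha\,\mathrm{KL}(\mu|\mu')+\alpha^{-1}\mathrm{KL}(\nu|\nu').$$
Linear operations on pairs are componentwise, and $h(P)$ is also used for signed measures. With $P^\circ=(F,G)$, set
$$I(u)=\inf\{D(P|P^\circ):h(P)>u\}.$$
At its continuity points, $I$ is the exponent of the complete statistic. This is the two-sample form of a classical result [8], and it also follows from Appendix B with $N=1$. Since $h(P)$ is not linear in $P$, the function $I$ need not be convex.

Less is known when pairs are missing. Deviation bounds for incomplete $U$-statistics are given in [6, 15], but they do not identify the exponent. Bhattacharya, Deb and Mukherjee [2] prove a large deviation principle for weighted $U$-statistics whose weights converge in cut distance to an integrable kernel. When $N\to\infty$ with $T$ fixed, at least a fraction $1/T$ of our weights concentrates on $N$ diagonal blocks, and there is no such limit.

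## 3 Error Exponents of Distributed Estimation

### 3.1 The Exponent of Random Repartitioning

For a finite mixture with weights $p_j$ and pairs of laws $P_j$, let $\bar P=\sum_jp_jP_j$. Define
$$I_T(u)=\inf\Big\{D(\bar P|P^\circ)+T\sum_jp_jD(P_j|\bar P)\ :\ \sum_jp_jh(P_j)>u\Big\},\tag{2}$$
where the infimum is over all finite mixtures. We write $I_T(u-)$ for the left limit.

**Theorem 1.**

*(i) Under prop-SWOR, $\underline E(u)\ge I_T(u-)$. If $N\to\infty$, then also $\overline E(u)\le I_T(u)$.*

*(ii) The function $I_1$ is the largest convex function below $I$. If $I(u)<\infty$, every scheme with $\log T=o(n)$ satisfies*
$$I_1(u)\le\underline E(u)\le\overline E(u)\le I(u).$$

The first term in (2) is the cost of drawing an atypical dataset, and it is paid once. The second is the cost of spreading this dataset unevenly over the workers, and it is paid at every step. With a single partition, a large error can be produced by a few very atypical workers, which convexifies the exponent. Convex minorants play a similar role in the upper tail problem for random graphs [14].

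Chernoff bounds only yield convex exponents. By (ii), applying them to $\widehat U$ cannot reveal any benefit of repartitioning on this scale.

### 3.2 Finitely Many Steps Suffice

For a level with $I(u)<\infty$, let
$$\Lambda(u)=\sup_{v<u}\frac{I(u)-I(v)}{u-v}.$$

**Theorem 2.** *Under prop-SWOR, $E(u)=I(u)$ as soon as*
$$T\ge\frac{\omega\,\Lambda(u)}4.\tag{3}$$
*For every $r>0$, the set of levels with $I(u)\le r$ at which (3) fails has Lebesgue measure at most $\omega r/(4T)$. In particular, a finite $T$ suffices for almost every level with $I(u)<\infty$.*

The variance (1) keeps improving with $T$, whereas the exponent reaches its final value after finitely many steps. Condition (3) does not involve $N$, although at most a fraction $T/N$ of the pairs is evaluated. The bound on the exceptional levels holds for all $F$ and $G$.

The conclusion also holds when the random seed is fixed in advance. Indeed, by Markov's inequality, the conditional error probability is at most $n$ times the unconditional one for all but a fraction $1/n$ of the permutations.

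**Remark 1 (More than two samples).** Consider $K$ samples of size $n$ and a kernel of degree $(1,\dots,1)$. Normalize exponents by $n$, let $D$ be the sum of the $K$ divergences, and let $\omega$ bound the double differences in any two arguments. The first assertion of Theorem 2 then holds with threshold $(K-1)\omega\Lambda(u)/4$ (see Appendix C).

### 3.3 A Lower Bound for All Schemes

One may hope to do better by designing the partitions. To bound the possible gain, define
$$\kappa(P)=\sup_Q\frac{h(Q-P)}{D(Q|P)},$$
where $Q\ne P$ ranges over pairs of laws with bounded densities with respect to $P$. We will see that $\kappa(P)\le\omega/4$.

**Theorem 3.** *Let $N\to\infty$.*

*(i) Suppose that $I$ is differentiable at $u$, and that $I(u)=D(P|P^\circ)$ for a pair with $h(P)=u$. If $T<I'(u)\kappa(P)$, there are levels $v$ arbitrarily close to $u$ at which every scheme with $T$ steps has $\overline E(v)<I(v)$.*

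*(ii) For every $T\ge1$ and $\theta<1/4$, there are $h,F,G$ and a level $v$ with $T\ge\theta\,\omega\Lambda(v)$ at which every scheme with $T$ steps has $\overline E(v)<I(v)$.*

The constant in (3) is therefore optimal for each value of $T$, and independent random partitions attain it.

### 3.4 Other Repartitioning Schemes

Two schemes save communication by leaving the first sample in place. The *one-sided scheme* draws a new uniform partition of the second sample at each step. The *cyclic scheme* fixes blocks $(A_i,B_i)_{i\in\mathbb Z/N\mathbb Z}$ and gives $A_i$ and $B_{i+t}$ to worker $i$ at step $t\le T\le N$.

**Proposition 1.** *The one-sided scheme has the same variance as prop-SWOR. The cyclic scheme has the smallest variance among all schemes with $T$ steps. However, if $T=o(N)$, its exponent is $I_1(u)$ at every level with $I(u)<\infty$.*

The variance statements are instances of the classical theory of balanced designs [3, 11, 16]. The last statement shows that a variance-optimal design can have the worst exponent allowed by Theorem 1. The reason is that, under cyclic shifts, an atypical arc of blocks interacts almost only with itself. Section 5 shows that the one-sided scheme is also less efficient than prop-SWOR.

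## 4 Extensions to Finite Samples and ERM

### 4.1 A Sharp Exponential Inequality

The threshold (3) has a nonasymptotic counterpart, valid for any fixed dataset. Let
$$\bar\omega=\omega\sqrt{(1+2N/n)(1+2N/m)}.$$

**Theorem 4.** *Under prop-SWOR and conditionally on the data, for $|\lambda|<4T/\bar\omega$,*
$$\mathbb E\exp\Big(\lambda\sqrt{nm}\,\big(\widehat U(h)-U_{\mathbf n}(h)\big)\Big)\le\Big(1-\frac{\lambda^2\bar\omega^2}{16T^2}\Big)^{-2T(N-1)}.\tag{4}$$
*Consequently, for $x>0$, with conditional probability at least $1-e^{-x}$,*
$$\widehat U(h)-U_{\mathbf n}(h)\le\frac{\bar\omega}{\sqrt{nm}}\Big(\sqrt{\frac{(N-1)x}{2T}}+\frac x{4T}\Big).\tag{5}$$
*For every kernel, every fixed $N\ge2$ and every $\lambda>4T/\omega$, the left side of (4) is unbounded over datasets of increasing size.*

The first term in (5) has the order predicted by (1). The second governs large deviations and is asymptotically free of $N$.

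The inequalities of Zou, Xu, Ding and Han [19] for double-indexed permutation statistics give bounds of the same form, with constants that are not sharp. Here the constant determines the number of repartitions. We obtain it by reducing $N$ workers to two under an exponentially tilted law. The two-worker case uses a gradient version of the sub-Gaussian inequalities for exchangeable sums of [1, 12].

### 4.2 Empirical Risk Minimization

Choosing between two models is already covered by Section 3, applied to the difference of their loss kernels at level $0$. Now let $\mathcal H$ be a countable, uniformly bounded class with $\omega(h)\le\omega$ for all $h\in\mathcal H$. Suppose that it induces at most $S$ distinct matrices $(h(X_k,Z_l))_{k,l}$ on any dataset. Put
$$\Delta=\sup_{h\in\mathcal H}|U_{\mathbf n}(h)-U(h)|,\qquad\widehat\Delta=\sup_{h\in\mathcal H}|\widehat U(h)-U(h)|.$$
A minimizer of $\widehat U$ over $\mathcal H$ has excess risk at most $2\widehat\Delta$.

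**Theorem 5.** *Let $\theta,\delta\in(0,1)$. Under prop-SWOR,*
$$\mathbb P(\widehat\Delta>u)\le\frac{4S}{1-\theta}\exp\Big(\frac{4\theta^2T(N-1)}{1-\theta}\Big)\,\mathbb P(\Delta>u)$$
*for all levels with $\mathbb P(\Delta>u)\ge\delta$, outside a set of Lebesgue measure at most*
$$\frac{\bar\omega\log(1/\delta)}{4\theta T\sqrt{nm}}.$$

For binary kernels of VC dimension $V$, Sauer's lemma gives $S\le(nm+1)^V$. The prefactor is then $e^{o(n)}$ when $N=o(n)$, while $\delta$ may be exponentially small. The comparison is with the true tail of the centralized process, so any bound on that tail transfers to the distributed one.

## 5 Application to the AUC

We return to the estimation experiment of [18], taking $n=m$. A positive instance has score $0$ with probability $\epsilon<1/2$, and score $2$ otherwise. A negative instance has score $1$ with probability $\epsilon$, and score $-1$ otherwise. A pair is misranked exactly when both rare scores occur. Hence $1-\mathrm{AUC}$ is the $U$-statistic with kernel $h(x,z)=xz$ and $F=G=\mathrm{Bernoulli}(\epsilon)$.

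Writing $\mathrm{kl}$ for the binary relative entropy, we have
$$I(u)=2\,\mathrm{kl}(\sqrt u\,|\,\epsilon),\qquad I_1(u)\le2u\log(1/\epsilon)\qquad(\epsilon^2\le u<1).\tag{6}$$
Consider the event that the estimated error rate exceeds four times its true value $\epsilon^2$. As $\epsilon\to0$, its complete exponent is equivalent to $(4\log2-2)\epsilon$. With one partition and $N\to\infty$, the exponent is at most $8\epsilon^2\log(1/\epsilon)$. The loss is thus unbounded, although for each $\epsilon$ the ratio of the two variances tends to one.

Let $L=\log\frac{1-\epsilon}\epsilon$ and
$$T^*(\epsilon)=\sup_{0<y<L}\frac{y\,(e^{L-y}-1)}{2(L-y)}.$$

**Theorem 6.**

*(i) If $T\ge T^*(\epsilon)$, prop-SWOR has $E=I$ on all of $(\epsilon^2,1/4]$. If $T<T^*(\epsilon)$ and $N\to\infty$, no scheme has this property. Moreover, $T^*(\epsilon)\sim1/(2e\,\epsilon\log(1/\epsilon))$ as $\epsilon\to0$.*

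*(ii) Let $\epsilon\le1/16$. At the single level $u=1/4$, the exponent $I(u)$ is attained by prop-SWOR if $T\ge L$. It is not attained by the one-sided scheme if $N$ is even and $T<L^2/4$, nor by the cyclic scheme if $T=o(N)$.*

Part (i) identifies the minimal number of steps over all schemes. Evaluating the formula numerically gives the following values.

| $\epsilon$ | AUC | $T^*(\epsilon)$ | Steps needed |
|---|---|---|---|
| $0.1$ | $0.99$ | $1.11$ | $2$ |
| $0.01$ | $0.9999$ | $5.13$ | $6$ |
| $0.001$ | $0.999999$ | $31.5$ | $32$ |

## 6 Future Work

For a general kernel and fixed distributions, the conditions of Theorems 2 and 3 need not coincide, and we do not know the best scheme below the threshold. Our asymptotic results also assume that the local samples grow, so the case of boundedly many points per worker remains open. Finally, it would be useful to know whether the stochastic gradient method of [18] has a similar finite threshold.

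# SUPPLEMENTARY MATERIAL

## A Auxiliary Lemmas

The following lemmas adapt three standard tools: change of measure, Hoeffding's averaging argument [9], and F. Riesz's rising sun lemma.

**Lemma 1.** *Assign laws $\mu_k$ and $\nu_l$ to the observations, possibly depending on the partitions. Suppose that for some $\eta>0$, with probability tending to one over the partitions,*
$$\sum_{k,l}w_{kl}h(\mu_k,\nu_l)\ge u+\eta,\qquad\sum_k\mathrm{KL}(\mu_k|F)+\sum_l\mathrm{KL}(\nu_l|G)\le r\sqrt{nm}.$$
*Then $\overline E(u)\le r$.*

*Proof.* Fix such partitions. Changing one observation changes $\widehat U$ by $O(1/n)$. Under the product of the new laws, the Efron–Stein inequality therefore gives $\operatorname{Var}(\widehat U)=O(1/n)$. So the event $\{\widehat U>u\}$ has probability $q\to1$, uniformly in the partitions. If $p$ is its probability under the original laws, data processing gives $r\sqrt{nm}\ge q\log(1/p)-\log2$. Average the resulting lower bound on $p$ over the partitions. ∎

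**Lemma 2.** *Let $\eta,R>0$. If $\|g\|_\infty\le\|h\|_\infty$ and $\mathbb E|h-g|(X_1,Z_1)$ is small enough, then for all large $n$ and every scheme,*
$$\mathbb P\big(|\widehat U(h)-\widehat U(g)|>\eta\big)\le e^{-R\sqrt{nm}}.$$

*Proof.* Let $n'=\min(n,m)$. By averaging over the steps and over maximal matchings within each worker, we can write $\widehat U(|h-g|)$ as a convex combination of means of $n'$ independent copies of $|h-g|(X_1,Z_1)$. Jensen's and Markov's inequalities bound the probability by $(e^{-s\eta}\,\mathbb Ee^{s|h-g|})^{n'}$. Take $s$ large, and then $g$ close enough to $h$ that $\mathbb Ee^{s|h-g|}\le e$. ∎

**Lemma 3.** *Let $f:\mathbb R\to[0,\infty]$ be nondecreasing and $\lambda,r>0$. Outside a set of measure at most $r/\lambda$, every $u$ with $f(u)\le r$ satisfies $f(u-s)\ge f(u)-\lambda s$ for all $s\ge0$.*

*Proof.* Let $f_\lambda(u)=\inf_{s\ge0}\{f(u-s)+\lambda s\}$. On the interval $\{f\le r\}$, this function is nondecreasing with values in $[0,r]$, so its derivative has integral at most $r$. For $t>0$,
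$$f_\lambda(u+t)\ge\min\{f(u),\,f_\lambda(u)+\lambda t\}.$$
Hence $f_\lambda'\ge\lambda$ almost everywhere on the exceptional set $\{f_\lambda<f\le r\}$. ∎

## B Proof of Theorem 1

**Discretization.** Partition each sample space into at most $q$ measurable cells, and discard the null cells. Let $g$ be the conditional expectation of $h$ given the pair of cells, under $F\otimes G$. The kernel is measurable for a product of countably generated $\sigma$-fields. By martingale convergence, $g\to h$ almost everywhere along a suitable sequence of refinements.

Let $P_{ti}$ be the pair of empirical distributions of the cells on worker $i$ at step $t$, and call $(P_{ti})$ the *profile*. The average $\bar P=N^{-1}\sum_iP_{ti}$ does not depend on $t$, and $\widehat U(g)=(TN)^{-1}\sum_{t,i}g(P_{ti})$. Since $N=o(n)$, the number of profiles is at most
$$\big((n_0+1)(m_0+1)\big)^{qNT}=e^{o(n)}.$$

Suppose the first sample has empirical cell distribution $\bar\mu$. A uniform partition produces given local distributions $\mu_1,\dots,\mu_N$, with average $\bar\mu$, with probability
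$$\prod_i\binom{n_0}{n_0\mu_i}\Big/\binom n{n\bar\mu}.$$
Multinomial coefficients satisfy $(k+1)^{-q}e^{k\,\mathrm{Ent}(\mu)}\le\binom k{k\mu}\le e^{k\,\mathrm{Ent}(\mu)}$, where $\mathrm{Ent}$ is the Shannon entropy [7, §2.1.1]. This probability is therefore $\exp(-n_0\sum_i\mathrm{KL}(\mu_i|\bar\mu)+o(n))$. Likewise, $\bar\mu$ occurs with probability $\exp(-n\,\mathrm{KL}(\bar\mu|F)+o(n))$, with divergences computed on the cells.

The same holds for the second sample, and the steps are independent given the data. So, uniformly, each profile has probability
$$\exp\Big(-\sqrt{nm}\Big[D(\bar P|P^\circ)+\frac1N\sum_{t,i}D(P_{ti}|\bar P)\Big]+o(n)\Big).\tag{7}$$
The bracket is the objective in (2) for the uniform mixture of the $P_{ti}$.

**Lower bound on the exponent.** Identify a law on the cells with the law whose density with respect to $F$, or $G$, is constant on each cell. This preserves divergences and gives $h(P)=g(P)$. Every profile with $\widehat U(g)>u-\eta$ thus has bracket at least $I_T(u-\eta)$. Summing (7) and using Lemma 2 gives
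$$\underline E(u)\ge\min\{R,\,I_T(u-\eta)\}.$$
Let $R\to\infty$ and $\eta\to0$. When $N=1$ we have $P_{t1}=\bar P$, and the same argument gives $\underline E(u)\ge I(u-)$.

**Upper bound on the exponent.** Let $N\to\infty$. Take a mixture with finite objective $r$ and $\sum_jp_jh(P_j)>u+2\eta$. Its components are absolutely continuous with respect to $P^\circ$. For fine enough cells, we thus have $\sum_jp_jg(P_j)>u+2\eta$, and Lemma 2 applies with $R=r+1$. Passing to the cells does not increase the objective.

At every step, assign to $p_jN+O(1)$ workers a fixed pair of empirical distributions within $o(1)$ of the cell probabilities of $P_j$. This is possible because $n_0,m_0\to\infty$. On a finite space the objective is continuous, being a combination of entropies and linear terms. By (7),
$$\mathbb P\big(\widehat U(g)>u+\eta\big)\ge e^{-(r+o(1))\sqrt{nm}}.$$
Lemma 2 now gives $\overline E(u)\le r$, which proves (i).

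**Part (ii).** For $T=1$, the objective in (2) equals $\sum_jp_jD(P_j|P^\circ)$. Merging mixtures shows that $I_1$ is convex, and clearly $I_1\le I$. If $\phi\le I$ is convex and $\sum_jp_jh(P_j)=u+\eta$ with $\eta>0$, then
$$\phi(u)\le\sum_jp_j\,\phi\big(h(P_j)-\eta\big)\le\sum_jp_jD(P_j|P^\circ).$$
Hence $\phi\le I_1$. Being convex, $I_1$ is continuous on the open half-line $\{I<\infty\}$.

In any scheme, the estimate computed at a single step has the law of the prop-SWOR estimate with $T=1$. A union bound over the steps gives $\underline E\ge I_1$. Lemma 1, with all the $\mu_k$ equal and all the $\nu_l$ equal, gives $\overline E\le I$. ∎

## C Proof of Theorem 2

The difference of two distinct laws is their total variation distance times a difference of two probability measures. For $P=(\mu,\nu)$ and $Q=(\mu',\nu')$, Pinsker's inequality therefore gives
$$|h(Q-P)|\le\omega\,\mathrm{TV}(\mu',\mu)\,\mathrm{TV}(\nu',\nu)\le\frac\omega2\sqrt{\mathrm{KL}(\mu'|\mu)\,\mathrm{KL}(\nu'|\nu)}\le\frac\omega4D(Q|P).\tag{8}$$
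Take a mixture with $\sum_jp_jh(P_j)>u-\eta$, and put $J=\sum_jp_jD(P_j|\bar P)$. By bilinearity and (8),
$$\sum_jp_jh(P_j)=h(\bar P)+\sum_jp_jh(P_j-\bar P)\le h(\bar P)+\frac{\omega J}4.\tag{9}$$
Under (3), its objective is thus at least
$$I\Big(u-\eta-\frac{\omega J}4\Big)+TJ\ \ge\ I(u)-\Lambda(u)\eta+\Big(T-\frac{\omega\Lambda(u)}4\Big)J\ \ge\ I(u)-\Lambda(u)\eta.$$
So $I_T(u-)\ge I(u)$, and Theorem 1 gives $E(u)=I(u)$. The bound on the exceptional levels is Lemma 3 with $f=I$ and $\lambda=4T/\omega$. ∎

For Remark 1, Appendices A and B apply with $K$-tuples in place of pairs. To replace (9), expand $h$ to second order along the segment from $\bar P$ to $P_j$. The linear terms average to zero. If $d_1,\dots,d_K$ are the divergences of the components of $P_j$ from those of $\bar P$, the argument for (8) bounds the remainder by
$$\frac\omega4\sum_{k<l}(d_k+d_l)=\frac{(K-1)\omega}4D(P_j|\bar P).$$

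## D Proof of Theorem 3

**Part (i).** Let $\lambda=I'(u)$. Choose $Q$ with bounded densities with respect to $P$ such that $\Gamma=h(Q-P)$ satisfies $\lambda\Gamma>T\,D(Q|P)$. In particular $\Gamma>0$.

For $s\in[0,1]$, and also for small negative $s$, the pair $P_s=P+s(Q-P)$ consists of probability measures. There are finite constants $\ell,\ell'$ such that
$$h(P_s)=u+s\ell+s^2\Gamma,\qquad D(P_s|P^\circ)=I(u)+s\ell'+D(P_s|P).$$
Here $\ell'$ is the weighted integral, against $Q-P$, of the log-densities of $P$ with respect to $P^\circ$. Boundedness of the densities of $Q$ makes it finite, and also gives $D(P_s|P)=O(s^2)$. For small $s$ of either sign,
$$D(P_s|P^\circ)\ge I\big(h(P_s)-s^2\big)=I(u)+\lambda\ell s+o(s).$$
It follows that $\ell'=\lambda\ell$.

Fix $p\in(0,1)$ and any scheme. Let $A$ and $B$ be the indices held by the first $\lfloor pN\rfloor$ workers at step 1. Give these observations the laws $Q$, and all others the laws $P$. Step 1 alone puts weight $p/T+o(1)$ on $A\times B$, so the new mean of $\widehat U$ is
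$$u+p\ell+\Gamma\sum_{(k,l)\in A\times B}w_{kl}+o(1)\ \ge\ u+p(\ell+\Gamma/T)+o(1).$$
At the level $v=u+p(\ell+\Gamma/T)-p^2$, Lemma 1 gives
$$\overline E(v)\le(1-p)D(P|P^\circ)+pD(Q|P^\circ)=I(u)+p\big(\lambda\ell+D(Q|P)\big).$$
On the other hand, $I(v)=I(u)+p(\lambda\ell+\lambda\Gamma/T)+o(p)$, which is strictly larger for small $p$.

**Part (ii).** Take $n=m$, $F=G=\mathrm{Bernoulli}(\epsilon)$ and $h(x,z)=(x+c)(z+c)$ with $c\ge0$, so that $\omega=1$. Let $L=\log\frac{1-\epsilon}\epsilon$ and $a\in[\epsilon,1)$.

If Bernoulli parameters $x,z$ satisfy $(x+c)(z+c)>(a+c)^2$, then $(x+z)/2>a$. By convexity of $\mathrm{kl}$, at $u=(a+c)^2$ we get
$$I(u)=2\,\mathrm{kl}(a|\epsilon),\qquad I'(u)=\frac{L+\log\frac a{1-a}}{a+c},\tag{10}$$
and $I$ vanishes below $(\epsilon+c)^2$. The hypotheses of (i) hold for the pair $P$ with parameters $(a,a)$. Testing $\kappa(P)$ with the parameters $(1-a,1-a)$ gives
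$$\kappa(P)\ge k(a):=\frac{1-2a}{2\log\frac{1-a}a}=\frac12\int_0^1a^r(1-a)^{1-r}dr.\tag{11}$$
For $a=1/2$, the bound $\kappa(P)\ge k(1/2)=1/4$ follows by testing with $(x,x)$ and letting $x\to1/2$.

Choose $a=1/2$ and $L=4T(c+1)$. Then $I'(u)\kappa(P)>T$, so (i) applies. For $v$ near $u$, (10) gives $\Lambda(v)\le(L+1)/c$, and this bound tends to $4T$ as $c\to\infty$. ∎

## E Proof of Proposition 1

Let $\sigma_1^2,\sigma_2^2$ be the variances of the single-sample terms in Hoeffding's decomposition. By orthogonality,
$$\operatorname{Var}(\widehat U)=\frac{\sigma_1^2}n+\frac{\sigma_2^2}m+\sigma_0^2\,\mathbb E\sum_{k,l}w_{kl}^2.$$
Under both prop-SWOR and the one-sided scheme, a given pair is evaluated a $\mathrm{Binomial}(T,1/N)$ number of times, so the variances agree. In any scheme, at most $Tnm/N$ weights are nonzero, whence $\sum w_{kl}^2\ge N/(Tnm)$. The cyclic scheme repeats no pair and attains this bound.

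Now let $T=o(N)$ and take a mixture that is feasible in (2). Cut $\mathbb Z/N\mathbb Z$ into arcs of lengths $p_jN+O(1)$, and give the laws $P_j$ to the blocks of arc $j$. For all but a fraction $O(T/N)$ of the couples $(t,i)$, the indices $i$ and $i+t$ lie in the same arc. Lemma 1 gives $\overline E(u)\le\sum_jp_jD(P_j|P^\circ)$, and so $\overline E(u)\le I_1(u)$. Theorem 1(ii) gives the reverse inequality. ∎

## F Proof of Theorem 4

### F.1 Tilted balanced signs

**Lemma 4.** *Let $a\in\mathbb R^{2b}$, and let $\sigma$ have law proportional to $e^{\langle a,\sigma\rangle}$ on $\{\sigma\in\{-1,1\}^{2b}:\sum_k\sigma_k=0\}$. Its mean $v$ and covariance matrix $C$ satisfy*
$$\|C\|_{\rm op}\le2,\qquad|v|^2\le(1+2/b)\langle v,a\rangle,\qquad\langle v,a\rangle\le(1+2/b)|a|^2.$$

*Proof.* Fix $k\ne l$, and let $p_{\pm\pm}$ be the joint law of $(\sigma_k,\sigma_l)$. Let $e_j$ be the elementary symmetric polynomials in $(e^{2a_r})_{r\ne k,l}$. Newton's inequalities give
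$$\frac{p_{++}p_{--}}{p_{+-}p_{-+}}=\frac{e_{b-2}\,e_b}{e_{b-1}^2}\le1.$$
Thus $C_{kl}=4(p_{++}p_{--}-p_{+-}p_{-+})\le0$. The rows of $C$ sum to zero, so
$$\sum_{l\ne k}|C_{kl}|=C_{kk}\le1.\tag{12}$$
Gershgorin's theorem gives $\|C\|_{\rm op}\le2$.

Put $x=p_{+-}$, $y=p_{-+}$ and $d_{kl}=v_k-v_l$. Since $d_{kl}=2(x-y)$ and $a_k-a_l=\frac12\log(x/y)$, we have
$$d_{kl}=\ell_{kl}(a_k-a_l),\qquad\ell_{kl}=4\int_0^1x^ry^{1-r}dr\le\frac23\big(x+4\sqrt{xy}+y\big).$$
The inequality holds because Simpson's rule overestimates the integral of an exponential. With $g=2\sqrt{xy}$ and $s=1-x-y$, it reads
$$3(\ell_{kl}-1)\le4g-2s-1.$$
If $s\ge1/2$, then $g\le1/2$ and the right side is nonpositive. If $s<1/2$, the right side is at most $4(g^2-s^2)$, which is at most $4|C_{kl}|$ because $4p_{++}p_{--}\le s^2$. In both cases $\ell_{kl}\le1+2|C_{kl}|$.

Using $\sum_kv_k=0$ and (12), and summing over ordered pairs $k\ne l$,
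$$\sum d_{kl}^2=4b|v|^2,\qquad\sum\frac{d_{kl}^2}{\ell_{kl}}=4b\langle v,a\rangle,\qquad\sum d_{kl}^2|C_{kl}|\le4|v|^2.$$
The Cauchy–Schwarz inequality yields
$$(4b|v|^2)^2\le\sum d_{kl}^2\ell_{kl}\cdot\sum\frac{d_{kl}^2}{\ell_{kl}}\le(4b+8)|v|^2\cdot4b\langle v,a\rangle.$$
This is the second claim. The third follows from it and from $\langle v,a\rangle^2\le|v|^2|a|^2$. ∎

### F.2 Two workers

Set $c=1+2/n_0$, $c'=1+2/m_0$ and $\rho=\bar\omega\sqrt{n_0m_0}/4$. Let $M$ be a $2n_0\times2m_0$ matrix of kernel values, with its rows and columns centered.

The difference of two rows of $M$ is a centered vector with range at most $\omega$, so $|M_k-M_{k'}|^2\le m_0\omega^2/2$. Therefore
$$\|M\|_F^2=\frac1{4n_0}\sum_{k,k'}|M_k-M_{k'}|^2\le\frac{n_0m_0\omega^2}2.$$
For a unit vector $y$, the vector $My$ is centered with range at most $\omega\sqrt{m_0/2}$. Hence $\|M\|_{\rm op}^2\le n_0m_0\omega^2/4$.

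Let $0<s<1/\rho$ and $\beta=s/2$. Give balanced sign vectors $(\sigma,\tau)$ the joint law proportional to $e^{\beta\sigma^\top M\tau}$, and put $\zeta=\mathbb E[\sigma^\top M\tau]$. Conditioning on $\tau$, Lemma 4 gives
$$\zeta\le c\beta\,\mathbb E|M\tau|^2.$$
Conditioning on $\sigma$, and separating the conditional covariance and mean of $\tau$, it also gives
$$\mathbb E|M\tau|^2\le2\|M\|_F^2+\|M\|_{\rm op}^2\,\mathbb E\big|\mathbb E[\tau\mid\sigma]\big|^2\le n_0m_0\omega^2\Big(1+\frac{c'\beta\zeta}4\Big).$$
Together these yield $\zeta\le8\rho^2s+\rho^2s^2\zeta$, that is,
$$\zeta\le\frac{8\rho^2s}{1-\rho^2s^2}.\tag{13}$$

### F.3 Any number of workers

Consider a single step, with the data fixed. Let $H_{ij}=\sum_{k\in A_i,\,l\in B_j}h(X_k,Z_l)$, and define
$$W=\sum_iH_{ii}-\frac1N\sum_{i,j}H_{ij}=\frac1N\sum_{i<j}W_{ij},\qquad W_{ij}=H_{ii}+H_{jj}-H_{ij}-H_{ji}.$$
Let $\psi(s)=\log\mathbb Ee^{sW}$. Then $\psi'(s)$ is the mean of $W$ under the law of the partitions tilted by $e^{sW}$.

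Under this tilted law, condition on the blocks of all workers other than $i$ and $j$. The remaining choices are encoded by balanced sign vectors $\sigma$ on $A_i\cup A_j$ and $\tau$ on $B_i\cup B_j$. We have $W_{ij}=\sigma^\top M\tau$, where $M$ is the corresponding centered submatrix.

The sum $H_{ii}+H_{jj}+H_{ij}+H_{ji}$ is fixed by the conditioning, so $W=W_{ij}/2$ plus a constant. The conditional law of $(\sigma,\tau)$ is therefore the one studied in F.2. Summing (13) over $i<j$ and integrating,
$$\psi'(s)\le\frac{4(N-1)\rho^2s}{1-\rho^2s^2},\qquad\psi(s)\le-2(N-1)\log(1-\rho^2s^2).$$

Finally,
$$\sqrt{nm}\,(\widehat U-U_{\mathbf n})=\frac1{T\sqrt{n_0m_0}}\sum_{t=1}^TW^t,$$
where the $W^t$ are independent copies of $W$. This proves (4) for $\lambda\ge0$, and changing $h$ into $-h$ covers $\lambda<0$.

With $\gamma=\bar\omega/(4T)$ and $V=4T(N-1)\gamma^2$, the logarithm of the bound (4) is at most $V\lambda^2/(2(1-\gamma\lambda))$ for $0<\lambda<1/\gamma$. A variable with this property exceeds $\sqrt{2Vx}+\gamma x$ with probability at most $e^{-x}$ [4, §2.4]. This is (5).

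### F.4 Optimality of the range

Let $\lambda>4T/\omega$, and choose $x,x',z,z'$ with double difference $\omega'>4T/\lambda$. Let the first sample contain $x$ and $x'$ in equal numbers, and let the second contain $z$ and $z'$ in equal numbers. On these points, $h$ is an additive function plus $\omega'/4$ times a product of two signs.

By the central limit theorem for the multivariate hypergeometric law, $W/\sqrt{n_0m_0}$ converges in distribution to $\frac{\omega'}4\sum_{i=1}^{N-1}g_ig_i'$, where the $g_i,g_i'$ are independent standard Gaussians. This limit has an infinite Laplace transform at $\lambda/T$. Fatou's lemma concludes the proof. ∎

## G Proof of Theorem 5

Let $Y$ be a standard exponential variable independent of the data, and let $\xi$ be the right side of (5) at $x=Y$. If $\widehat\Delta>u$, then $|\widehat U(h)-U_{\mathbf n}(h)|>u-\Delta$ for some $h\in\mathcal H$. Apply (5) conditionally on the data, with a union bound over the $S$ matrices and the two signs. This gives
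$$\mathbb P(\widehat\Delta>u)\le2S\,\mathbb P(\Delta>u-\xi).$$

Apply Lemma 3 to $f(u)=-(nm)^{-1/2}\log\mathbb P(\Delta>u)$, with $r=(nm)^{-1/2}\log(1/\delta)$ and $\lambda=4\theta T/\bar\omega$. Outside a set of the stated measure,
$$\mathbb P(\Delta>u-\xi)\le\mathbb P(\Delta>u)\,\mathbb Ee^{\lambda\sqrt{nm}\,\xi}.$$
It remains to note that
$$\lambda\sqrt{nm}\,\xi=\theta Y+\theta\sqrt{8T(N-1)Y}\le\frac{1+\theta}2Y+\frac{4\theta^2T(N-1)}{1-\theta},$$
and that $\mathbb Ee^{(1+\theta)Y/2}=2/(1-\theta)$. ∎

## H Proof of Theorem 6

The formula for $I$ in (6) is (10) with $c=0$. The bound on $I_1$ comes from the mixture with weight $u$ on $(\delta_1,\delta_1)$ and weight $1-u$ on $P^\circ$.

**Part (i).** Put $\lambda(a)=\big(L+\log\frac a{1-a}\big)/a$, and let $k$ be as in (11). The substitution $y=L+\log\frac a{1-a}$ shows that
$$T^*(\epsilon)=\sup_{\epsilon<a<1/2}\lambda(a)k(a).$$
The negative statement therefore follows from Theorem 3(i), (10) and (11).

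For the positive statement, we use the refined Pinsker inequality
$$(x-a)^2\le2k(a)\,\mathrm{kl}(x|a),\qquad x\in[0,1],\ a\in(0,1)$$
(see [9, 10, 17]). By its integral form, $k$ is concave and symmetric about $1/2$, so it is nondecreasing on $[0,1/2]$.

Fix $a\in(\epsilon,1/2]$. Take a mixture of Bernoulli pairs $(x_j,z_j)$ with $\sum_jp_jx_jz_j>a^2$. Let $(\bar x,\bar z)$ be its mean, $\bar a=(\bar x+\bar z)/2$, and $J=\sum_jp_jD(P_j|\bar P)$. By convexity, its objective is at least $2\,\mathrm{kl}(\bar a|\epsilon)+TJ$. Moreover,
$$a^2<\bar x\bar z+\sum_jp_j(x_j-\bar x)(z_j-\bar z)\le\bar a^2+\sqrt{k(\bar x)k(\bar z)}\,J\le\bar a^2+k(\bar a)J.$$

If $\bar a\ge a$, the objective is at least $2\,\mathrm{kl}(a|\epsilon)$. Otherwise $0<\bar a<a$. Since $\lambda(s)k(s)\le T$ on $(0,1/2)$,
$$TJ\ge\frac{T(a^2-\bar a^2)}{k(\bar a)}\ge\int_{\bar a}^a\frac{2sT}{k(s)}\,ds\ge\int_{\bar a}^a2s\lambda(s)\,ds=2\,\mathrm{kl}(a|\epsilon)-2\,\mathrm{kl}(\bar a|\epsilon).$$
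In both cases the objective is at least $I(a^2)$. Hence $I_T=I$ on $(\epsilon^2,1/4]$, and Theorem 1 and the continuity of $I$ give $E=I$ there.

For the asymptotics, write
$$2Le^{-L}\,T^*(\epsilon)=\sup_{0<y<L}\ ye^{-y}\,\frac{L(1-e^{y-L})}{L-y}.$$
The last fraction tends to $1$ uniformly on $y\le\sqrt L$, and it never exceeds $L$. The supremum therefore tends to $1/e$.

**Part (ii).** For $a\in[\epsilon,1/2]$, we have
$$I(1/4)-I(a^2)\le2L(1/2-a)\le4L(1/4-a^2).$$
Thus $\Lambda(1/4)\le4L$, and Theorem 2 settles the case of prop-SWOR.

For the cyclic scheme, combine Proposition 1 with the following inequality, valid for $\epsilon\le1/16$:
$$I_1(1/4)\le\frac12\log\frac1\epsilon<\log\frac1{4\epsilon(1-\epsilon)}=I(1/4).$$

For the one-sided scheme, give the sign $+1$ to half of the workers and $-1$ to the others. Let $s_k$ be the sign of the worker holding $X_k$. Let $\xi_l$ be $T^{-1/2}$ times the sum of the signs of the workers visited by $Z_l$. Then $\sum_ks_k=\sum_l\xi_l=0$. The empirical correlation between the signs at two different steps is centered with variance $1/(m-1)$, so $m^{-1}\sum_l\xi_l^2\to1$ in probability.

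Since $T<L^2/4$, we may choose $y$ with $2/L<y<T^{-1/2}$. For small $\eta>0$, put $a=1/2-y\eta^2$. Give $X_k$ the Bernoulli parameter $a+\eta s_k$, and $Z_l$ the parameter $a+\eta\xi_l$. The new mean of $\widehat U$ is
$$\frac1m\sum_l\Big(a+\frac{\eta\xi_l}{\sqrt T}\Big)(a+\eta\xi_l)\ \longrightarrow\ a^2+\frac{\eta^2}{\sqrt T}>\frac14.$$
We have $\mathrm{kl}(1/2+t\,|\,\epsilon)=\mathrm{kl}(1/2\,|\,\epsilon)+Lt+2t^2+O(t^4)$. The total relative entropy divided by $n$ is therefore
$$I(1/4)+(4-2Ly)\eta^2+O(\eta^4)+o_{\mathbb P}(1).$$
The coefficient of $\eta^2$ is negative, so Lemma 1 with $\eta$ small enough gives $\overline E(1/4)<I(1/4)$. ∎
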